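\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\V}{\mathcal V}
\newcommand{\A}{\mathcal A}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\add}{\mathit{add}}
\newcommand{\del}{\mathit{del}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\evars}{\mathit{evars}}
\newcommand{\regr}{\mathit{regr}}
\newcommand{\astar}{\ensuremath{\mathrm{A}^*}}
\newcommand{\hmax}{\ensuremath{h^{\max}}}

\title{Simpler Pseudo-Boolean Proof Logging\\
for \astar\ with Pattern Databases and \hmax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dold et al.\ (2025) use pseudo-Boolean proofs to certify lower bounds on
the plan cost of STRIPS tasks. Their main result is that these
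certificates are sound, and that \astar\ can generate them with little
overhead if its heuristic supplies certificates, as pattern databases and
\hmax\ do. We give a shorter proof of this result for the same
certificate format.

Soundness remains the standard invariant argument. The simplification
lies in certificate generation: both heuristics are tables of subgoals
closed under regression, and one lemma certifies every such table.
Counting numbers as single symbols, we match the original size bounds for
\astar\ and pattern databases, and we reduce the certificate for an
\hmax\ evaluation to size linear in the task.
\end{abstract}

\section{Introduction}

A plan can be checked by executing it, but this says nothing about
whether a cheaper plan exists. To be a \emph{certifying algorithm}
\citep{mcconnell}, an optimal planner must therefore also deliver a
checkable proof of a lower bound.

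\citet{eriksson17,eriksson18} developed certificates for unsolvable
tasks, and \citet{mugdan} extended this line of work to optimality.
\citet{dold} then proposed \emph{lower-bound certificates}, which consist
of an invariant over states and costs and three pseudo-Boolean proofs
about it. \citet{traytel} has formalized their framework and
constructions in Isabelle.

The result of Dold et al.\ has two halves. The first, their Theorem~1, is
that the certificates are sound. The second is that \astar\ with a
pattern database (PDB) heuristic or \hmax\ can generate them efficiently,
which also makes the format complete. Nearly all the work is in the
second half. In the extended version of their paper it takes 29 lemmas.
Of these, 22 serve three separate constructions: one for PDBs that
consider all abstract states, one for PDBs that only consider abstract
states from which the goal is reachable, and one for \hmax.

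We prove both halves from the definitions. The original soundness proof
is already short, and we claim no new idea for it. For generation, we
replace the three constructions by one. It lists subgoals $e$ with values
$d(e)$ and, for the bound $B$, uses the invariant
\begin{quote}
for every listed $e$: if the state satisfies $e$, then the cost spent so
far is at least $B-d(e)$.
\end{quote}
If a transition ends in a violation of this invariant, regressing the
violated subgoal exhibits a violation before the transition. For a PDB,
the subgoals are the abstract states with finite goal distance. Abstract
dead ends satisfy the invariant vacuously and need no treatment. For
\hmax, the subgoals are the single variables and the empty set. The same
proof, with some cases pruned, makes the \hmax\ certificate linear in the
work of the evaluation. The original analysis charges the number of state
variables for each action that the evaluation processes.

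Several ingredients are borrowed. The format, the interface for
heuristics, the \astar\ invariant and essentially the \hmax\ invariant
are those of Dold et al., and our proof for \astar\ condenses theirs.
Working from the final snapshot of the search follows \citet{traytel}.
Regression appears in the proof system of \citet{eriksson18}, and clauses
indexed by goal distance appear in property directed reachability
\citep{suda}. Our two auxiliary lemmas use standard techniques: adding
reified inequalities \citep[e.g.,][]{gocht} and reading a decision tree
as a refutation \citep[e.g.,][]{buss}. Our contribution is the common
treatment of the heuristics and the resulting bound for \hmax.

After the background, we recall the certificates and prove soundness. We
then certify \astar\ and subgoal tables, and obtain the two heuristics as
instances.

\section{Background}

\subsection{STRIPS Planning Tasks}

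In a task $\Pi=\langle\V,\A,I,G\rangle$, the states are the subsets of
the finite variable set $\V$, the initial state is $I$, and the goal
states are the supersets of $G$. Each action $a$ in the finite set $\A$
has sets $\pre(a),\add(a),\del(a)\subseteq\V$, the last two disjoint, and
a cost $\cost(a)\in\mathbb N_0$. Let $\evars(a)=\add(a)\cup\del(a)$. If
$\pre(a)\subseteq s$, then $a$ is \emph{applicable} in $s$ and leads to
$s[a]=(s\setminus\del(a))\cup\add(a)$. A \emph{plan} is an action
sequence leading from $I$ to a goal state, and its cost is the sum of its
action costs.

A \emph{cube} is a set of literals over $\V$ without a complementary
pair. We read $G$ and $\pre(a)$ as cubes of positive literals. State $s$
is described by the cube $\hat s=s\cup\{\bar v\mid v\in\V\setminus s\}$,
and it \emph{satisfies} cube $q$ if $q\subseteq\hat s$.

\subsection{Pseudo-Boolean Constraints and Proofs}

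A \emph{pseudo-Boolean constraint} $D$ is an integer linear inequality
over 0/1 variables. Using $\bar x=1-x$, we normalize it to
$\sum_i a_i\ell_i\ge k$ with literals $\ell_i$ and $a_i,k\ge0$. Then
$x\Rightarrow D$ denotes the constraint $k\bar x+\sum_i a_i\ell_i\ge k$.
The \emph{reification} $x\Leftrightarrow D$ consists of $x\Rightarrow D$
and $\bar x\Rightarrow\neg D$. A conjunction of $n$ literals stands for
$\sum_i\ell_i\ge n$ and a disjunction for $\sum_i\ell_i\ge1$. We also
write clauses as implications. A \emph{circuit} is a sequence of
reifications, called \emph{gates}, each defining a new variable from the
inputs and earlier gates. One gate is the output.

\emph{Unit propagation} repeatedly sets a literal that is forced by a
single constraint under the current partial assignment. On reified
conjunctions and disjunctions it makes the usual inferences in both
directions.

A proof in \emph{cutting planes with reification} (CPR) can use axioms
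$\ell\ge0$, take nonnegative integer combinations of constraints, divide
a normalized constraint by a positive integer while rounding all numbers
up, and reify a constraint with a fresh variable. It can also add a
constraint by \emph{reverse unit propagation} (RUP) if propagation from
its negation reaches a conflict. The system further allows saturation and
proof by contradiction, which we do not need. A derived constraint that
mentions no fresh variable is implied by the premises.

The \emph{size} of a circuit or proof is the number of symbols written,
where a RUP step records only its conclusion. Like the overhead analysis
of Dold et al., we ignore the bit length of costs: a number or a
binary-encoded cost is one symbol. For running times, arithmetic
operations and table lookups have unit cost.

\section{Lower-Bound Certificates}

This section restates the format of \citet{dold} in shorter notation. We
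fix a task and an integer bound $B\ge1$, as there is nothing to certify
for $B=0$.

\subsection{Encoding Planning Tasks}

A state and the cost spent to reach it are represented by $\V$ and the
bits of $C=\sum_{i=0}^{\lceil\log_2B\rceil}2^ic_i$. Primed copies
represent the situation after a transition. For $0\le k\le B$, action
costs $m$, variables $v$ and actions $a$, the encoding provides
\begin{gather}
r_I\Leftrightarrow\bigwedge\hat I,\qquad
r_G\Leftrightarrow\bigwedge G,\label{eq:ends}\\
K_k\Leftrightarrow C\ge k,\qquad
K'_k\Leftrightarrow C'\ge k,\qquad
\Delta_m\Leftrightarrow C'-C=m,\label{eq:cost}\\
\mathit{geq}_v\Leftrightarrow v\lor\overline{v'},\qquad
\mathit{leq}_v\Leftrightarrow\bar v\lor v',\qquad
\mathit{eq}_v\Leftrightarrow\mathit{geq}_v\land\mathit{leq}_v,
\label{eq:frame}\\
r_a\Rightarrow\Delta_{\cost(a)}\land\overline{K'_B}
\land\bigwedge_{v\in\pre(a)}v
\land\bigwedge_{v\in\add(a)}v'
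\land\bigwedge_{v\in\del(a)}\overline{v'}
\land\bigwedge_{v\notin\evars(a)}\mathit{eq}_v,\label{eq:action}\\
r_T\Leftrightarrow\bigvee_{a\in\A}r_a.\label{eq:trans}
\end{gather}
Only the \emph{thresholds} $K_k$ and $K'_k$ that a certificate uses are
introduced. Subscripts are clipped: $K_k$ is another name for $K_0$ if
$k<0$ (including $k=-\infty$) and for $K_B$ if $k>B$, and likewise for
$K'_k$. The equation in \eqref{eq:cost} stands for two inequalities, and
our derivations only use $\Delta_m\Rightarrow C'-C\ge m$.

Once $r_a$ is true, propagation sets all literals in \eqref{eq:action}.
For $v\notin\evars(a)$, it then copies a value of $v$ to $v'$ and vice
versa.

\subsection{Certifying a Cost Bound}

We consider circuits whose inputs are $\V$ and the bits of $C$. Their
gates may include thresholds $K_k$, and all other gates have new names.
Priming every variable of circuit $R$ gives $R'$.

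\begin{definition}\label{def:certificate}
A \emph{lower-bound certificate} with bound $B$ consists of such a
circuit $R$ with output $r$ and CPR proofs of three clauses. Each proof
may use $R$, \eqref{eq:cost} and the further premises listed.
\begin{itemize}
\item \textbf{initial state lemma:} $(r_I\land\overline{K_1})\to r$,
  using the definition of $r_I$.
\item \textbf{goal lemma:} $(r_G\land r)\to K_B$, using the definition
  of $r_G$.
\item \textbf{inductivity lemma:} $(r\land r_T)\to r'$, using $R'$ and
  \eqref{eq:frame}--\eqref{eq:trans}.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:sound}
A task that has a lower-bound certificate with bound $B$ has no plan of
cost less than $B$.
\end{theorem}

\begin{proof}
All premises except \eqref{eq:action} are definitions, so we can satisfy
them by evaluation for any values of the inputs and the $r_a$. Evaluate
$R$ on the state-cost pairs along a plan of cost less than $B$. The
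output is $1$ at the start by the initial state lemma and $0$ at the end
by the goal lemma, so some step, with action $a$, changes it from $1$ to
$0$. Assign the pairs before and after this step to the unprimed and
primed inputs, and make $r_a$ the only true action variable. This
satisfies \eqref{eq:action}, and thus all premises of the inductivity
lemma, but falsifies its conclusion.
\end{proof}

\section{Proof-Logging Heuristic Search}

We write the certificate in a second pass after the search, when $B$ is
known. Two lemmas take care of the mechanics of CPR. The first handles
costs.

\begin{lemma}\label{lem:cost}
Let $m\ge0$ and $l\le k+m$. From \eqref{eq:cost} and a constraint
$x\Rightarrow C'-C\ge m$, for example with $x=\Delta_m$, the clause
$(K_k\land x)\to K'_l$ has a proof of constant size.
\end{lemma}

\begin{proof}
Clipping preserves $l\le k+m$, so assume $0\le k,l\le B$. For some
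$\alpha,\beta,\gamma\ge0$, the premises include
\[
C+\alpha\overline{K_k}\ge k,\qquad
C'-C+\beta\bar x\ge m,\qquad
-C'+\gamma K'_l\ge1-l.
\]
Their sum is $\alpha\overline{K_k}+\beta\bar x+\gamma K'_l\ge k+m-l+1$,
whose right-hand side is positive. Divide by the largest of the four
numbers, and add the literal axiom for any literal with coefficient $0$.
\end{proof}

The second lemma lets us argue by cases. A \emph{case tree} for a clause
$(\ell_1\land\ell_2)\to\ell_3$ carries $\ell_1,\ell_2,\overline{\ell_3}$
at its root and one literal at every other node. At each node,
propagation must reach a conflict from the literals on the path from the
root to that node together with the negated literals of its children.
Propagation may use the premises and previously derived constraints.

\begin{lemma}\label{lem:cases}
A clause with a case tree of $n$ nodes has a proof of size $O(n)$.
\end{lemma}

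\begin{proof}
Reify $x_{\mathrm{root}}\Leftrightarrow
\ell_1\land\ell_2\land\overline{\ell_3}$, and
$x_w\Leftrightarrow x_u\land\ell$ for each node $w$ with parent $u$ and
literal $\ell$. Derive $\overline{x_u}$ for all nodes by RUP, children
first. This succeeds because $x_u$ propagates the literals on its path
and, given $\overline{x_w}$, the negated literal of each child $w$. The
clause follows from $\overline{x_{\mathrm{root}}}$ by RUP.
\end{proof}

To \emph{split} on some literals is to make them the children of the
current node. We can always split on $v$ and $\bar v$. We can also split
on the disjuncts of a true disjunction, omitting any that propagation has
falsified. In particular, if $r_T$ is true, we can \emph{split on the
action}.

\subsection{Proof-Logging Heuristics}

An estimate $h(s)\in\mathbb N_0\cup\{\infty\}$ claims that reaching $s$
at cost $B-h(s)$ or more cannot lead to a plan cheaper than $B$. Dold et
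al.\ certify this claim by changing the starting point in
Definition~\ref{def:certificate}. We use the gate
$z_s\Leftrightarrow\bigwedge\hat s$ to recognize state $s$.

\begin{definition}
A \emph{heuristic certificate} for $s$ consists of a circuit with output
$r^h_s$, proofs of the goal and inductivity lemmas for this circuit, and
a proof of the \textbf{state lemma} $(z_s\land K_{B-h(s)})\to r^h_s$ from
the circuit, \eqref{eq:cost} and the definition of $z_s$.
\end{definition}

As in their work, the heuristic also supplies the primed copy of the
state lemma, and certificates for different states may share gates and
derivations.

\subsection{Proof-Logging \astar}

\astar\ \citep{hart} stores the cheapest known path cost $g(s)$ of each
generated state and repeatedly selects an \emph{open} state minimizing
$g+h$. It stops if this is a goal state, and otherwise expands the state
and makes it \emph{closed}. A state whose $g$-value improves is reopened.
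We count the selected goal state and all states with $h=\infty$ as open.
Between expansions, the following holds:
\begin{itemize}
\item[(A1)] $I$ is generated and $g(I)=0$.
\item[(A2)] No closed state is a goal state. If $a$ is applicable in a
  closed state $s$, then $s[a]$ is generated and
  $g(s[a])\le g(s)+\cost(a)$.
\end{itemize}
When \astar\ selects a goal state with $g$-value $B$, the selection rule
also gives:
\begin{itemize}
\item[(A3)] Every open state $s$ has $g(s)+h(s)\ge B$.
\end{itemize}
None of this requires a consistent heuristic.

\begin{theorem}\label{thm:astar}
Suppose (A1)--(A3) hold, with $n$ generated states and $t$ pairs of a
closed state and an applicable action. Heuristic certificates for all
open states can be extended to a lower-bound certificate with bound $B$
at additional size $O((|\V|+1)n+t)$.
\end{theorem}

\begin{proof}
Take the heuristic circuits and the gates $z_s$ for all generated states.
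For closed $s$, let $\theta(s)=g(s)$ and add the gate
$b_s\Leftrightarrow z_s\land K_{g(s)}$. For open $s$, let
$\theta(s)=B-h(s)$ and let $b_s$ denote $r^h_s$. The output is
$r\Leftrightarrow\bigvee_s b_s$. Every generated state has
$\theta(s)\le g(s)$ by (A3), and by its gate or its state lemma,
\begin{equation}\label{eq:enter}
z_s\text{ and }K_{\theta(s)}\text{ propagate }r,
\text{ and likewise with primes.}
\end{equation}

\emph{Initial state lemma.} Use RUP. The literal $r_I$ propagates $z_I$,
and $K_{\theta(I)}=K_0$ propagates from its definition. Now
\eqref{eq:enter} gives $r$.

\emph{Goal lemma.} Use RUP. The literals $r_G$ and $\overline{K_B}$
falsify every $b_s$, and hence $r$: a closed state lacks a goal variable,
and an open state has a goal lemma.

\emph{Inductivity lemma.} Build a case tree with root
$r,r_T,\overline{r'}$. All $b'_s$ become false, so the inductivity lemmas
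of the heuristic falsify $b_s$ for all open $s$. Split on the $b_s$ with
$s$ closed. This sets $\hat s$ and $K_{g(s)}$ and falsifies $r_a$ for
inapplicable $a$. Split on the action. For $u=s[a]$, propagation sets
$z'_u$. Since $\theta(u)\le g(u)\le g(s)+\cost(a)$, one clause from
Lemma~\ref{lem:cost} propagates $K'_{\theta(u)}$. Then \eqref{eq:enter}
gives $r'$, a conflict.

The tree has at most $1+n+t$ nodes, so Lemma~\ref{lem:cases} gives the
size bound.
\end{proof}

Writing this part of the certificate amounts to listing the generated
states and expanding the closed ones once more, a constant-factor
overhead.

\subsection{Proof-Logging Subgoal Tables}

The \emph{regression} of cube $q$ through action $a$ is
\[
\regr(q,a)=\pre(a)\cup
\{\ell\in q\mid\text{the variable of $\ell$ is not in }\evars(a)\}.
\]
It is undefined if this set contains a complementary pair or an effect of
$a$ contradicts $q$. From $r_a$ and the primed literals of $q$,
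propagation sets $\regr(q,a)$ if it is defined and reaches a conflict
otherwise.

For $P\subseteq\V$, a \emph{$P$-completion} of $q$ extends $q$ by one
literal for each variable of $P$ that $q$ does not mention.

\begin{definition}
A \emph{subgoal table} consists of a set $Q$ of cubes called
\emph{entries}, values $d:Q\to\mathbb N_0$ and a set $P\subseteq\V$ such
that:
\begin{itemize}
\item[(S1)] Every $P$-completion of $G$ includes an entry of value $0$.
\item[(S2)] For $e\in Q$ and $a\in\A$ with $\regr(e,a)$ defined, every
  $P$-completion of $\regr(e,a)$ includes an entry $f$ with
  $d(f)\le d(e)+\cost(a)$.
\end{itemize}
The \emph{cases} of the table are the completions in (S1) and the triples
of $e$, $a$ and a completion in (S2).
\end{definition}

The circuit of the table expresses the invariant from the introduction:
\begin{equation}\label{eq:table}
y_e\Leftrightarrow K_{B-d(e)}\lor\bigvee_{\ell\in e}\bar\ell
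\quad(e\in Q),\qquad\qquad
y\Leftrightarrow\bigwedge_{e\in Q}y_e.
\end{equation}

\begin{lemma}\label{lem:table}
For a subgoal table with $N$ cases, the goal and inductivity lemmas for
output $y$ have proofs of size $O(|Q|(|\A|+1)+N)$. If $K_{B-d(e)}$ is the
same variable as $K_{B-h(s)}$ for all entries $e$ that state $s$
satisfies, then the state lemma for $s$ and its primed copy each take one
RUP step.
\end{lemma}

\begin{proof}
By \eqref{eq:table}, $y$ and the literals of an entry $f$ propagate
$K_{B-d(f)}$.

\emph{State lemma.} The literals $z_s$ and $K_{B-h(s)}$ make every $y_e$
true, through its threshold if $s$ satisfies $e$ and through a false
literal of $e$ otherwise. Hence they propagate $y$. The same holds with
primes.

\emph{Goal lemma.} The root $r_G,y,\overline{K_B}$ propagates $G$. Split
on the variables of $P\setminus G$ in turn. At each leaf, (S1) provides
an entry of value $0$, which propagates $K_B$, a conflict.

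\emph{Inductivity lemma.} At the root $y,r_T,\overline{y'}$, split on the
violated conjunct, that is, on the literals $\overline{y'_e}$. This sets
$\overline{K'_{B-d(e)}}$ and the primed literals of $e$. Split on the
action $a$. If $\regr(e,a)$ is undefined, we have a conflict. Otherwise
propagation sets it, and we split on the variables of $P$ that it does
not mention. At each leaf, the entry $f$ from (S2) propagates
$K_{B-d(f)}$. Since $B-d(e)\le B-d(f)+\cost(a)$, one clause from
Lemma~\ref{lem:cost} propagates $K'_{B-d(e)}$, a conflict.

The splits on entries and actions create at most $|Q|(|\A|+1)$ nodes. The
binary splits have at most $N$ leaves in total and thus create at most
$2N$ nodes. Apply Lemma~\ref{lem:cases}.
\end{proof}

\subsection{Proof-Logging Pattern Database Heuristics}

A PDB \citep{edelkamp} for a pattern $P\subseteq\V$ uses the abstract
task obtained by intersecting states, goal, preconditions and effects
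with $P$. If $d$ is the goal distance in that task, the estimate is
$h(s)=d(s\cap P)$. We identify abstract states with the cubes that
mention exactly the variables of $P$.

\begin{theorem}\label{thm:pdb}
Let $Q$ be the set of abstract states with finite goal distance. The PDB
heuristic has heuristic certificates consisting of a shared part of size
$O(|Q|(|P|+|\A|+1))$ and a part of constant size for each state.
\end{theorem}

\begin{proof}
We check that $Q,d,P$ is a subgoal table. A completion of $G$ restricts
on $P$ to an abstract goal state, which gives (S1). Let $f$ be the
restriction to $P$ of a completion of $\regr(e,a)$. The abstract version
of $a$ is applicable in $f$ and leads to $e$, because $e$ agrees with the
effects on the affected variables of $P$ and with $f$ on the others. So
$d(f)\le d(e)+\cost(a)<\infty$, which gives $f\in Q$ and (S2).

A case of (S1) is determined by its abstract goal state, and a case of
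(S2) by $f$ and $a$. Hence $N\le|Q|(|\A|+1)$. The only entry that $s$ can
satisfy is its own abstract state, whose value is $h(s)$. Apply
Lemma~\ref{lem:table} and add the size $O(|Q|(|P|+1))$ of the circuit.
\end{proof}

Consider the backward Dijkstra search that computes the PDB by regressing
each abstract state it reaches through each action. It enumerates exactly
these cases, so the overhead is a constant factor. Abstract dead ends are
never visited, and Theorem~\ref{thm:pdb} therefore covers both PDB
variants of Dold et al.

\subsection{Proof-Logging \hmax}

Fix a state $s$. For $w:\V\to\mathbb N_0\cup\{\infty\}$ and
$X\subseteq\V$, write $w(X)=\max_{v\in X}w(v)$, with $w(\emptyset)=0$.
The maximum heuristic \citep{bonet} is $\hmax(s)=w(G)$ for the greatest
$w$ that is $0$ on $s$ and satisfies
\[
w(v)=\min_{a:\,v\in\add(a)}\bigl(w(\pre(a))+\cost(a)\bigr)
\qquad\text{for }v\notin s.
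\]
Let $\A_s=\{a\in\A\mid w(\pre(a))<\hmax(s)\}$. We allow
$\hmax(s)=\infty$.

\begin{theorem}\label{thm:hmax}
The heuristic \hmax\ has heuristic certificates consisting of a shared
part of size $O(|\A|+1)$ and, for each state $s$, a part of size
$O(1+|\V|+\sum_{a\in\A_s}|\add(a)|)$.
\end{theorem}

\begin{proof}
Let $\kappa=\min\{B,\hmax(s)\}$ and $d(X)=\max\{0,\kappa-w(X)\}$ for
$X\subseteq\V$. Take $P=\emptyset$, and let the entries be $\emptyset$
and all $\{v\}$ with $v\in\V$. Every $X\subseteq\V$ includes an entry of
value $d(X)$: choose a variable maximizing $w$, or $\emptyset$ if $X$ is
empty. As $d(G)=0$, this gives (S1).

For (S2), if $a$ adds no variable of $e$, then $\regr(e,a)$ includes $e$
whenever it is defined. Otherwise $e=\{v\}$ with $v\in\add(a)$, and the
regression is $\pre(a)$. Here $w(v)\le w(\pre(a))+\cost(a)$ gives
$d(\pre(a))\le d(e)+\cost(a)$. The entries that $s$ satisfies have value
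$\kappa$, and $K_{B-\kappa}$ is $K_{B-\hmax(s)}$. So
Lemma~\ref{lem:table} provides a heuristic certificate.

To obtain the size bound, we prune its inductivity tree using the fact
that costs never decrease. In the shared part, reify
$\mu\Leftrightarrow C'-C\ge0$. For each action cost $m$, derive
$\Delta_m\to\mu$ by adding $\Delta_m\Rightarrow C'-C\ge m$ and
$\bar\mu\Rightarrow C-C'\ge1$ and dividing as in Lemma~\ref{lem:cost}.
Then $r_T\to\mu$ and $r_T\to\overline{K'_B}$ follow by RUP, since either
of $\bar\mu$ and $K'_B$ falsifies all $r_a$. In the part for $s$, derive
$(K_k\land\mu)\to K'_k$ by Lemma~\ref{lem:cost} for $k=B$ and all
$k=B-d(e)$.

At the node $\overline{y'_e}$, propagation now falsifies $K_B$ and
$K_{B-d(e)}$. If $e=\emptyset$ or $\kappa=0$, this conflicts with
$y_\emptyset$. Otherwise $e=\{v\}$, the variable $v'$ is true, and $y_e$
makes $v$ false. By \eqref{eq:frame} and \eqref{eq:action}, this
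falsifies $r_a$ unless $v\in\add(a)$. Moreover, an action $a\notin\A_s$
has a precondition $p$ with $d(\{p\})=0$, so $y_{\{p\}}$ falsifies $p$
and thus $r_a$. We therefore need children only for the actions in $\A_s$
that add $v$. They are leaves because $P=\emptyset$.
\end{proof}

The usual Dijkstra-style evaluation of \hmax\ initializes every variable
and processes every add effect of the actions in $\A_s$, even if it stops
as soon as the goal is reached. Repeating it for the open states and
writing one leaf per such effect is a constant-factor overhead.

Together, the four theorems give the result we set out to prove.

\begin{corollary}
Let $B\ge1$. A STRIPS task has a lower-bound certificate with bound $B$
if and only if it has no plan of cost less than $B$. If \astar\ with a
PDB heuristic or \hmax, computed as described above, finds a plan of cost
$B$, then it can write such a certificate with constant-factor overhead
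in the unit-cost model.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:sound} is one direction. Conversely, suppose no plan
costs less than $B$. Run \astar\ with the PDB for $P=\emptyset$, which is
$h=0$, while some open state has $g<B$. This uniform-cost search
terminates without selecting a goal state, and then (A1)--(A3) hold.
Theorems~\ref{thm:astar} and~\ref{thm:pdb} give a certificate. The second
claim combines Theorems~\ref{thm:astar}--\ref{thm:hmax} with the overhead
analysis following each of them.
\end{proof}

\section{Conclusion}

We reproved that lower-bound certificates are sound and complete and that
\astar\ with a PDB heuristic or \hmax\ can generate them efficiently. The
format is unchanged, and so is the verifier. Once the invariant of a
heuristic is written as a conjunction over subgoals, a single regression
argument covers \hmax\ and both PDB variants.

Our bounds concern the size of the certificates and the time to write
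them. We have not implemented the construction, so it remains to be seen
how its checking time compares with that of the original in practice.

\end{document}
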